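# Volatility Analysis with Fixed-Maturity Options: The Minimax Rate for Integrated Volatility in Smooth Markov Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Under microstructure noise, $m$ intraday stock prices determine daily integrated volatility at the rate $m^{-1/4}$ and no faster. This paper finds the optimal rate when finitely many options of fixed maturity are quoted along with the stock, with noise of the same order. The setting is a nonparametric Markov market with finite-activity jumps and a noisily quoted state whose diffusion matrix is nondegenerate. The pricing function is unknown, has parabolic smoothness $s\ge3$, and satisfies a rank condition. Let $\eta$ bound the part of the risk-neutral jump compensation that lies outside a known finite-dimensional family. Given $s$ and $\eta$, we construct an estimator with error of order
$$m^{-(s-1)/(2s+2)}+\min(\eta,m^{-1/4}).$$
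A matching lower bound holds under Gaussian noise for every finite set of bounded European payoffs that meets the rank condition in a Black–Scholes market. For $\eta=0$ and $s>3$, options therefore improve on $m^{-1/4}$, and the rate approaches the noise-free rate $m^{-1/2}$ as $s$ grows. If the shape of the jump risk premium is unrestricted, finitely many such options do not improve the rate, even when the premium tends to zero.

## 1 Introduction

Daily integrated volatility is the basic input of models that forecast risk from high-frequency data. Its measurement is limited by microstructure noise. The multi-scale estimator (Zhang, 2006), realized kernels (Barndorff-Nielsen et al., 2008) and pre-averaging (Jacod et al., 2009) converge at the rate $m^{-1/4}$, and Fan and Wang (2007) retained this rate under price jumps. Gloter and Jacod (2001) showed that it cannot be improved even for constant volatility; see also Reiß (2011). Observing further assets with a nonsingular joint covariance matrix reduces the asymptotic variance but leaves the rate unchanged (Bibinger et al., 2014). Faster rates are known for special noise, such as one-sided errors (Bibinger et al., 2016).

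Options are a second source of information, but their prices also reflect risk premia. Two ways of dealing with this are established. Andersen et al. (2015) specified the risk-neutral dynamics parametrically. Todorov (2019) let the maturity shrink to zero, which gives a nonparametric estimator of spot volatility. Following the second route, Todorov and Zhang (2022) combined option-based and return-based estimators to diversify their measurement errors, and Chong and Todorov (2024) estimated leverage and volatility of volatility. Song et al. (2021) brought both sources into the realized GARCH-Itô model. They observed that maturities in their data cannot fall below one business day, and so they postulated a linear relation between the option-based estimate and conditional volatility. Over $n$ days, their rate is $n^{-1/2}+m^{-1/4}$ with or without options. They closed by asking how return and option data should best be combined for volatility estimation.

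We answer this question at the level of rates, for intraday quotes in smooth Markov markets. The number of options and their maturities stay fixed. No parametric form is imposed on volatility, on the pricing function or on the premium for diffusive risk. Under the rank and regularity conditions stated below, the minimax rate for one day's integrated volatility is
$$r_m+\min(\eta,m^{-1/4}),\qquad r_m=m^{-(s-1)/(2s+2)}.\tag{1.1}$$
Here $s\ge3$ is the smoothness of the pricing function and $\eta$ is the size of the unmodeled jump compensation. Thus $r_m$ equals $m^{-1/4}$ at $s=3$ and $m^{-1/3}$ at $s=5$, and its exponent tends to $1/2$. In a local volatility market a single option with nonzero gamma suffices. Formula (1.1) also identifies what limits the gain, namely jump risk whose pricing is unknown.

The estimator has two steps. We first fit the pricing function locally along the observed path and solve the pricing equation for the volatility. We then correct the result by the change in the fit's out-of-sample pricing error. The correction improves the error bound from $m^{-(s-2)/(2s+2)}$ to $r_m$. For the lower bound we construct rapidly oscillating local volatilities that move integrated volatility by order $r_m$, while their effect on all the option prices stays local in time up to an undetectable remainder.

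Several ingredients come from earlier work. The relation between time decay and gamma is that of Black and Scholes (1973), and Carr and Wu (2020) used a multi-factor version across strikes. Pricing functions were estimated nonparametrically by Aït-Sahalia and Lo (1998). The correction adapts the hedging error formula of El Karoui et al. (1998), and plays the role of a one-step correction with sample splitting (Bickel and Ritov, 1988). The lower bound uses correctors as in periodic homogenization (Bensoussan et al., 1978).

Section 2 defines the market and gives examples. Section 3 presents the estimator and the upper and lower bounds. Section 4 concludes, and the Appendix contains the proofs.

## 2 Markov stock and option model

The trading day is $[0,1]$ and interest rates are zero. The first coordinate of the state $X_t\in\mathbb R^d$ is the log stock price. Any other coordinates are quoted quantities that carry the remaining factors, such as a volatility index or selected option prices. A further $q$ option prices form the vector $Y_t$.

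Fix a closed set $\mathcal X\subset\mathbb R^d$ and matrices $S_0,\dots,S_L$ of a common size with $q$ columns. Fix also a linear space $\mathcal V$ of triples $\theta=(a,\mu,\lambda)$, where $a$ is a symmetric $d\times d$ matrix, $\mu\in\mathbb R^d$ and $\lambda\in\mathbb R^L$. For an $\mathbb R^q$-valued function $f(t,x)$, define a linear map on $\mathcal V$ by
$$\Gamma[f]\theta=S_0\Big(\tfrac12\,a:\nabla^2f+\mu\cdot\nabla f\Big)+\sum_{l=1}^L\lambda_lS_lf,\qquad a:\nabla^2=\sum_{i,j}a_{ij}\partial_i\partial_j .$$

**Definition 1.** The pair $(X,Y)$ is a Markov market with pricing residual at most $\eta$ if
$$dX_t=b_t\,dt+a(t,X_t)^{1/2}dB_t+dJ_t,\qquad Y_t=c(t,X_t),\tag{2.1}$$
and some measurable $\mathcal V$-valued function $\theta(t,x)=(a,\mu,\lambda)(t,x)$, with the same $a$, satisfies
$$\big|S_0\,\partial_tc+\Gamma[c]\theta\big|\le\eta\quad\text{on }[0,1]\times\mathcal X.\tag{2.2}$$
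Here $B$ is a standard Brownian motion for a filtration $(\mathcal F_t)$, $b$ is predictable, and $J$ is the sum of the jumps of $X$, with compensator $\nu_t(dz)dt$. The *rank condition* holds if $\Gamma[c](t,x)$ is injective on $\mathcal V$ at every point of $[0,1]\times\mathcal X$.

The statistician knows $S_0,\dots,S_L$ and $\mathcal V$, but not $b$, $\nu$, $c$ or $\theta$. The target is
$$IV=\int_0^1a_{11}(t,X_t)\,dt .$$

**Remark 1.** Condition (2.2) expresses absence of arbitrage. An equivalent change of measure preserves $a$. If $X$ is Markov under a risk-neutral measure $Q$, with drift $\mu$ and finite jump kernel $\nu^Q$, the pricing equation is
$$\partial_tc+\tfrac12a:\nabla^2c+\mu\cdot\nabla c+\int\{c(t,x+z)-c(t,x)\}\,\nu^Q(t,x,dz)=0 .$$
Without jumps, (2.2) holds with $S_0=I$, $L=0$ and $\eta=0$. With jumps, the terms $\lambda_lS_lc$ describe the part of the integral that is a combination of quoted prices with unknown intensities, and $\eta$ bounds the rest. When $c$ is bounded, any kernel of bounded mass is allowed with $\eta$ of order one. This includes joint jumps in price and volatility.

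The simplest example is a local volatility market with one option. Take $d=q=1$, $L=0$ and $\mathcal V=\{(a,-a/2)\}$. Then $\Gamma[c]\theta=\frac a2(c_{xx}-c_x)$, so the rank condition says that the option's gamma does not vanish.

The condition also holds in the models of Heston (1993) and Bates (1996). Suppose that under $Q$ the stock is a martingale whose spot variance solves
$$dV_t=\varkappa(\bar v-V_t)dt+\varsigma\sqrt{V_t}\,dW_t,\qquad \varkappa,\bar v,\varsigma>0,$$
with leverage correlation $\varrho\in(-1,1)$. Let the log price have independent jumps with Lévy measure $\sum_{l\le L}\lambda_lF_l$. Here $F_1,\dots,F_L$ are known, linearly independent probability measures on $\mathbb R\setminus\{0\}$ with all exponential moments. Let $X^2$ be any nonconstant affine function of $V$, for example the squared VIX.

**Proposition 1.** *In this model, fix a maturity $T>1$ and a compact set $\mathcal X$ on which $V>0$. Let $\mathcal V$ consist of all triples. There are finitely many put payoffs $g_j$ of maturity $T$ such that the claims $g_j$ and $\int g_j(\cdot+y)F_l(dy)$ satisfy Definition 1 with $\eta=0$ and meet the rank condition. Their pricing functions are infinitely differentiable for $t\le1$ and $V>0$.*

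The additional claims are portfolios of puts. The estimator below makes no use of the affine structure. On a compact $\mathcal X$, the rank condition is also preserved under small $C^2$ perturbations of $c$.

## 3 Volatility estimation

### 3.1 The observation scheme and a realized volatility estimator

We observe
$$(X_{j/m},Y_{j/m})+\epsilon_j,\qquad j=1,\dots,m,\tag{3.1}$$
where $\epsilon_j\in\mathbb R^{d+q}$ is microstructure noise. Put $\Delta=\lfloor\sqrt m\rfloor/m$. A *block* is an interval $(u,u+\Delta]\subset[0,1]$ with $u\in\Delta\mathbb Z$, and we index it by $u$. Let $(\widehat X_u,\widehat Y_u)$ be the average of the observations in block $u$.

To remove jumps, discard the first block, the last block, and every block with
$$|\widehat X_{u+\Delta}-\widehat X_{u-\Delta}|>m^{-1/8}.$$
A *run* is a maximal sequence of consecutive retained blocks. With $g_u=\widehat X^1_{u+\Delta}-\widehat X^1_u$, set
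$$RV=\sum_u\big(g_u^2+2g_ug_{u+\Delta}\big),\tag{3.2}$$
where the sum is over those $u$ for which blocks $u$, $u+\Delta$ and $u+2\Delta$ are all retained. This is the estimator of Zhou (1996) applied to pre-averaged prices.

### 3.2 Estimation based on high-frequency stock and option data

#### 3.2.1 Estimation procedure

For a multi-index $\alpha=(\alpha_0,\dots,\alpha_d)$ in the variables $(t,x)$, write $[\alpha]=2\alpha_0+\alpha_1+\dots+\alpha_d$. Let $\mathbb P_s$ be the span of the monomials with $[\alpha]<s$. Set
$$N=\lceil\Delta^{-(s-1)/(s+1)}\rceil,\qquad h=(N\Delta)^{1/2},$$
so that $h^{s+1}\asymp\Delta\asymp m^{-1/2}$ and $h^{s-1}\asymp r_m$.

Consider a run covering $(t_0,e]$. Put $t_k=t_0+kh^2$ and call $I_k=[t_k,t_{k+1})$ the $k$th *cell*. Let $\mathbb A_k$ denote the average over its $N$ block indices. Let $n=\lfloor(e-t_0)/h^2\rfloor$ be the number of complete cells, and ignore the run if $n<3$.

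On each complete cell, fit the pricing function by least squares and solve the pricing equation:
$$\widehat c_k\in\operatorname*{argmin}_{f\in\mathbb P_s^q}\ \mathbb A_k\big|\widehat Y_u-f(u,\widehat X_u)\big|^2,\qquad \widehat\theta_k=-\Gamma[\widehat c_k]^+S_0\,\partial_t\widehat c_k .\tag{3.3}$$
The symbol $+$ denotes the Moore–Penrose inverse. Define a weight, and the mean pricing error of the $k$th fit on cell $l$, by
$$W_k=\Gamma[\widehat c_k]^+(t_k,\widehat X_{t_k})\,S_0,\qquad R_{k,l}=\mathbb A_l\{\widehat c_k(u,\widehat X_u)-\widehat Y_u\}.$$

For $0\le k\le n-3$, let $\phi_k$ be the tent function supported on $[t_{k+1},t_{k+3}]$ with $\phi_k(t_{k+2})=1$. Let $\phi_-$ and $\phi_+$ be the restrictions of $1-\sum_k\phi_k$ to $[t_0,t_2]$ and $[t_{n-1},e]$. The contribution of the run is
$$\Delta\sum_{t_0\le u<e}\Big\{\phi_-\widehat\theta_0+\phi_+\widehat\theta_{n-1}+\sum_{k=0}^{n-3}\phi_k\widehat\theta_k\Big\}(u,\widehat X_u)\;+\;\sum_{k=0}^{n-3}W_k\,(R_{k,k+2}-R_{k,k+1}).\tag{3.4}$$
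Let $\widehat\Theta$ be the sum of (3.4) over the runs, and let $\widehat{IV}$ be its $a_{11}$ coordinate.

The first term in (3.4) is a plug-in estimate. The second is easiest to read for one option with positive gamma. If the true volatility exceeds the fitted one, the fitted price drifts upward relative to the market price. The second term converts that drift back into variance.

#### 3.2.2 Asymptotic theory

For $w=(t,x)$ and $w'=(t',x')$, let $\rho(w,w')=|t-t'|^{1/2}+|x-x'|$. Write $T_wf\in\mathbb P_s^q$ for the Taylor polynomial of $f$ at $w$. We say $f\in\mathcal H^s(K)$ if, for every $[\alpha]<s$, the derivative $\partial^\alpha f$ is continuous and bounded by $K$ on $[0,1]\times\mathbb R^d$, and
$$|\partial^\alpha(f-T_wf)(w')|\le K\rho(w,w')^{s-[\alpha]}\quad\text{for all }w,w'.$$

**Assumption 1.** The following hold for some $s\ge3$ and constants $K$ and $(K_p)_{p\ge1}$.

(a) $|b_t|\le K$ and $K^{-1}I\le a\le KI$, and $a$ is $K$-Lipschitz for $\rho$. On $[0,1]\times\mathcal X$, $|\theta|\le K$.

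(b) $c\in\mathcal H^s(K)$.

(c) On $[0,1]\times\mathcal X$, $|\Gamma[c]\theta'|\ge|\theta'|/K$ for all $\theta'\in\mathcal V$.

(d) $\nu_t(\mathbb R^d)\le K$ and $\nu_t(|z|\le y)\le Ky$ for all $y>0$.

(e) $\epsilon_j$ is $\mathcal F_{j/m}$-measurable, $E[\epsilon_j\mid\mathcal F_{(j-1)/m}]=0$, and $E[|\epsilon_j|^p\mid\mathcal F_{(j-1)/m}]\le K_p$ for all $p$.

**Remark 2.** The physical drift and jump intensity may depend on the whole past, and the noise may be heteroskedastic and correlated across instruments. Gammas vanish far from the strikes, so (c) is imposed only on $\mathcal X$, and errors are measured on the event
$$\Omega_0=\{X_t\in\mathcal X\text{ for all }t\le1\}.$$
For compact $\mathcal X$, the usual localization shows that (a) and (b) are needed only near $\mathcal X$.

Let $\mathcal P(s,\eta)$ be the class of models that satisfy Definition 1 and Assumption 1 with given constants. For a sequence $\eta_m\ge0$, we write $Z_m=O_p(y_m)$ *uniformly* if
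$$\lim_{M\to\infty}\limsup_{m\to\infty}\sup_{P\in\mathcal P(s,\eta_m)}P(|Z_m|>My_m,\ \Omega_0)=0 .$$

**Theorem 1.** *Under Assumption 1, uniformly,*
$$\widehat\Theta-\int_0^1\theta(t,X_t)\,dt=O_p(r_m+\eta_m),\qquad RV-IV=O_p(m^{-1/4}).$$
*In particular, the estimator that equals $\widehat{IV}$ when $\eta_m\le m^{-1/4}$ and $RV$ otherwise attains the rate (1.1).*

**Remark 3.** The estimator $\widehat{IV}$ itself does not use $\eta_m$. If $\eta_m$ is unknown, project $\widehat{IV}$ onto the interval $RV\pm\ell_mm^{-1/4}$, where $\ell_m\to\infty$ arbitrarily slowly. This interval contains $IV$ with probability tending to one, so the resulting error is $O_p(r_m+\min(\eta_m,\ell_mm^{-1/4}))$.

**Remark 4.** In the markets of Proposition 1, $s$ may be taken arbitrarily large. If the physical drift, jumps and noise satisfy Assumption 1, the rate $m^{-1/2+\varepsilon}$ is therefore attainable for every $\varepsilon>0$. Theorem 1 also covers the whole integrated covariance matrix of the state, and the integrated risk-neutral drift and jump intensities.

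### 3.3 Lower bounds

The lower bounds hold even when the statistician knows the contracts and the noise distribution. The *reference market* consists of $d$ independent Black–Scholes stocks with unit variance, whose log prices form $X$, with $X_0=0$.

**Assumption 2.**

(a) The options are European claims with bounded measurable payoffs $g_j(X_{T_j})$ and maturities $T_j>1$, for $j=1,\dots,q$.

(b) The $\epsilon_j$ are i.i.d. centered Gaussian vectors with a fixed nonsingular covariance matrix, independent of prices.

(c) $\mathcal X=[-R,R]^d$ with $R\ge10\sqrt d$, and $\mathcal V$ contains $(a,-\frac12\operatorname{diag}a,0)$ for every diagonal $a$. The pricing function $c^0$ of the claims in the reference market satisfies the rank condition.

For example, take $d=1$, $L=0$, $S_0=I$ and $\mathcal V=\{(a,-a/2)\}$. Then every nonempty finite collection of puts satisfies the rank condition in (c).

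**Theorem 2.** *Let Assumption 2 hold, let $s\ge3$, and let the constants in Assumption 1 be large enough. There is $\kappa_0>0$ such that, for every sequence $\eta_m\ge0$,*
$$\liminf_{m\to\infty}\ \inf_{\widehat T}\ \sup_{P\in\mathcal P(s,\eta_m)}P\Big(|\widehat T-IV|\ge\kappa_0\{r_m+\min(\eta_m,m^{-1/4})\},\ \Omega_0\Big)\ge\frac13 .$$
*The infimum is over all estimators based on (3.1). The supremum may be restricted to markets in which $Y$ consists of the conditional expectations of the given payoffs under an equivalent martingale measure.*

The next theorem shows that a jump premium of unknown shape removes the gain even when that premium is small.

**Theorem 3.** *Let Assumption 2 (a) and (b) hold, and let $\nu_0$ be a positive multiple of Lebesgue measure on $[-1,1]$. There is $\kappa_0>0$ such that, for all large $m$, two arbitrage-free markets exist with the following properties.*

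*(a) In both, during $[0,1]$, the log stock price has constant volatility and physical Lévy measure $\nu_0$.*

*(b) In both, the risk-neutral Lévy measure has density $1+O(m^{-1/16})$ with respect to $\nu_0$, uniformly in the jump size.*

*(c) Every estimator satisfies $P(|\widehat T-IV|\ge\kappa_0m^{-1/4})\ge1/3$ in at least one of them.*

**Remark 5.** Theorems 1 and 2 give three regimes. The minimax rate is $r_m$ for $\eta_m\le r_m$, it is $\eta_m$ for $r_m\le\eta_m\le m^{-1/4}$, and it is $m^{-1/4}$ for larger $\eta_m$. Once the rank condition holds, adding finitely many strikes or maturities does not change these rates.

## 4 Conclusion

In smooth Markov markets satisfying a rank condition, intraday quotes of finitely many fixed-maturity options can change the optimal rate for integrated volatility. The rate is (1.1), and it improves on $m^{-1/4}$ precisely when $s>3$ and $\eta=o(m^{-1/4})$. An unknown premium for diffusive risk does not affect it. A jump premium of unknown shape restores the classical rate.

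Several questions remain. The estimator takes $s$ as given, and we have neither derived a limit distribution nor examined finite-sample performance. Assumption 1 (a) excludes state variables of finite variation, such as the accumulated variance in the realized GARCH-Itô model. Our results therefore do not yet give rates for the parameters of that model. Such an extension would require a regression theory for degenerate diffusions in place of Lemmas 1 and 2 below.

## A Appendix

Throughout, $C$ denotes a constant that does not depend on $m$ or on the particular model in the class, and $m$ is taken sufficiently large.

### A.1 Proof of Proposition 1

An affine change of $X^2$ maps the space of all triples onto itself, so assume $X^2=V$. By translation invariance in $X^1$, the claim $\int g_j(\cdot+y)F_l(dy)$ has price $\int c_j(t,x+y,v)F_l(dy)$. Let $S_0$ select the puts, and let $S_l$ subtract each put from its $l$th companion claim. The pricing equation is then (2.2) with $\eta=0$.

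Put $\tau=T-t$. We have $E^Q[e^{z(X^1_T-X^1_t)}\mid V_t=v]=e^{\Phi(z)+\Psi(z)v}$, where (Heston, 1993; Bates, 1996)
$$\Psi(z)=\frac{(z^2-z)\sinh(\gamma\tau/2)}{\gamma\cosh(\gamma\tau/2)+(\varkappa-\varrho\varsigma z)\sinh(\gamma\tau/2)},\qquad\gamma^2=(\varkappa-\varrho\varsigma z)^2-\varsigma^2(z^2-z).$$
The put with log strike $k$ has price
$$e^k+\frac{e^k}{2\pi i}\int_{\Re z=1/2}\frac{e^{z(x-k)+\Phi(z)+\Psi(z)v}}{z(z-1)}\,dz .$$
On this line, $\Re\Phi\le0$ and $\Re\Psi(z)\sim-\sqrt{1-\varrho^2}\,|z|/\varsigma$. The functions $\Phi$, $\Psi$ and their time derivatives grow at most polynomially. We may thus differentiate under the integral, which proves smoothness.

Suppose that, at some point $(t,x,v)$, a triple $\theta$ is annihilated by the row of $\Gamma$ belonging to every strike. Uniqueness of Fourier transforms gives
$$\tfrac12a_{22}\Psi^2+(a_{12}z+\mu_2)\Psi+\tfrac12a_{11}z^2+\mu_1z+\sum_l\lambda_l\int(e^{zy}-1)F_l(dy)=0$$
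on $\Re z=1/2$. This is then an identity of meromorphic functions.

For large real $z$, $\gamma$ is imaginary and $|\gamma|\to\infty$. The denominator of $\Psi$, divided by $\gamma$, changes sign between consecutive zeros of $\sin(|\gamma|\tau/2)$. Hence $\Psi$ has infinitely many poles. Comparing orders at one pole gives $a_{22}=0$. Then $a_{12}z+\mu_2$ vanishes at every pole, so $a_{12}=\mu_2=0$. The last sum is bounded on the imaginary axis, so $a_{11}=\mu_1=0$. Linear independence of the $F_l$ finally gives $\lambda=0$.

Consequently the open sets on which the row of a given strike does not annihilate $\theta$ cover the compact set $[0,1]\times\mathcal X\times\{|\theta|=1\}$. A finite subcover supplies the strikes. ∎

### A.2 Proof of Theorem 1

Write $Z=O_*(y)$ if $\|Z\|_{L_p}\le C_py$ for every $p$, uniformly over the class and over block and cell indices. The maximum of at most $m$ such variables is $O_*(yh^{-\varepsilon})$ for every $\varepsilon>0$.

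Until the last step of the proof, assume $J=0$ and let $t_0$ be a deterministic grid point. All time intervals are intersected with $[0,1]$.

Call an array $(\zeta_u)$ *centered* if $\zeta_u$ is $\mathcal F_{u+\Delta}$-measurable and
$$\zeta_u=O_*(\Delta^{1/2}),\qquad E[\zeta_u\mid\mathcal F_u]=O_*(\Delta).$$
This property survives multiplication by an $\mathcal F_u$-measurable $O_*(1)$ factor, and addition of an $\mathcal F_{u+\Delta}$-measurable $O_*(\Delta)$ term. Both $X$ and $Y$ are Itô processes with bounded coefficients. Together with Assumption 1 (e), this shows that $\widehat X_u-X_u$, $\Delta^{-1}\int_u^{u+\Delta}(X_t-X_u)dt$ and their analogues for $Y$ are centered. For any centered array, Burkholder's inequality gives
$$\max_{e\le t_{k+3}}\Big|\frac1N\sum_{t_k\le u<e}\zeta_u\Big|=O_*\big(\sqrt{\Delta/N}+\Delta\big)=O_*(\Delta/h)=O_*(h^s).\tag{A.1}$$

For a given cell $k$, set
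$$z_t=\Big(\frac{t-t_k}{h^2},\frac{X_t-X_{t_k}}h\Big),\qquad \widehat z_u=\Big(\frac{u-t_k}{h^2},\frac{\widehat X_u-X_{t_k}}h\Big).$$
Let $Z_k$ be the supremum of $|z_t|$ and $|\widehat z_u|$ over $[t_k,t_{k+3}]$. Since $s\ge3$, we have $\Delta^{1/2}/h\le Ch$, and so $Z_k=O_*(1)$. Let $\Pi(z)$ be the vector of monomials $z^\alpha$ with $[\alpha]<s$.

**Lemma 1.** *For a standard $d$-dimensional Brownian motion $\widetilde B$, the inverse of $\int_0^1\Pi(v,\widetilde B_v)\Pi(v,\widetilde B_v)^Tdv$ has moments of all orders.*

**Proof of Lemma 1.** Let $f\in\mathbb P_s$ have a coefficient vector of norm one. For $\varepsilon<1$, put $y=\varepsilon^{-1/(2ds)}$, $U=[0,1]\times[-y,y]^d$ and $A=\{w\in U:|f(w)|\le\varepsilon\}$. The Remez inequality of Brudnyi and Ganzburg (1973) states that
$$\sup_U|f|\le\{4(d+1)|U|/|A|\}^{\deg f}\sup_A|f| .$$
Since $\sup_U|f|\ge1/C$, it yields $|A|\le Cy^d\varepsilon^{1/s}=C\varepsilon^{1/(2s)}$.

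From any starting point, the expected time that $(v,\widetilde B_v)$ spends in $A$ is at most
$$\inf_{\delta>0}\big(\delta+\delta^{-d/2}|A|\big)\le C\varepsilon^{1/(s(d+2))}.$$
By the Markov property, the $j$th moment of this occupation time is at most $j!$ times the $j$th power of the bound.

If $\int_0^1f(v,\widetilde B_v)^2dv\le\varepsilon^2/2$, then either the occupation time is at least $1/2$ or $\sup_{v\le1}|\widetilde B_v|>y$. This event therefore has probability at most $C_p\varepsilon^p$ for every $p$, uniformly in $f$. For a nonnegative definite random matrix whose entries have all moments, such a bound on its quadratic form implies that the reciprocal of its determinant has all moments (Nualart, 2006, Lemma 2.3.1). The claim follows. ∎

Let $\iota\in(0,1]$ be the distance from $s$ to the largest integer strictly below $s$, and put $f_k=\widehat c_k-c$.

**Lemma 2.** *There are events $G_k\in\mathcal F_{t_{k+1}}$ with $P(G_k^c)\le C_ph^p$ for every $p$, and $\mathcal F_{t_{k+1}}$-measurable variables $\xi_k=O_*(1)$, such that on $G_k$ we have $\xi_k\le h^{-\iota/2}$ and*
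$$|\partial^\alpha f_k(w)|\le\xi_k\,h^{s-[\alpha]}\{1+\rho(w,w_k)/h\}^s,\qquad[\alpha]<s,\tag{A.2}$$
*for all $w$, where $w_k=(t_k,X_{t_k})$.*

**Proof of Lemma 2.** Put $\sigma=a(w_k)^{1/2}$ and $\widetilde B_v=(B_{t_k+vh^2}-B_{t_k})/h$, and define
$$\widehat H=\mathbb A_k\Pi(\widehat z_u)\Pi(\widehat z_u)^T,\qquad H=\int_0^1\Pi(v,\sigma\widetilde B_v)\Pi(v,\sigma\widetilde B_v)^Tdv .$$
If $t=t_k+vh^2$ lies in block $u$, then $z_t-(v,\sigma\widetilde B_v)=O_*(h)$ by Assumption 1 (a). Also $\widehat z_u-z_t=O_*(\Delta^{1/2}/h)=O_*(h)$. Hence $\widehat H-H=O_*(h)$.

The substitution $x\mapsto\sigma x$ is an automorphism of $\mathbb P_s$ with bounded norm and inverse. Lemma 1 therefore gives $1/\lambda_{\min}(H)=O_*(1)$. By Markov's inequality, $\lambda_{\min}(\widehat H)\ge\lambda_{\min}(H)/2$ outside an event of probability $C_ph^p$.

Let $T=T_{w_k}c$. When $\widehat H$ is invertible, the coefficients of $\widehat c_k-T$ in the basis $\Pi(z)$ are $\widehat H^{-1}\mathbb A_k\Pi(\widehat z_u)e_u^T$, where
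$$e_u=\widehat Y_u-T(u,\widehat X_u)=(c-T)(u,X_u)+\zeta_u$$
and $\zeta_u=\widehat Y_u-Y_u-\{T(u,\widehat X_u)-T(u,X_u)\}$ is centered. There are three contributions to the average. First, $(c-T)(u,X_u)=O_*(h^s)$ by Assumption 1 (b). Second, $\mathbb A_k\Pi(z_u)\zeta_u^T=O_*(h^s)$ by (A.1). Third,
$$\{\Pi(\widehat z_u)-\Pi(z_u)\}\zeta_u^T=O_*(\Delta/h)=O_*(h^s).$$
Thus
$$\xi_k=C\big\{1+h^{-s}|\mathbb A_k\Pi(\widehat z_u)e_u^T|/\lambda_{\min}(H)\big\}=O_*(1).$$
Let $G_k=\{\lambda_{\min}(\widehat H)\ge\lambda_{\min}(H)/2,\ \xi_k\le h^{-\iota/2}\}$. Differentiating $\widehat c_k-T$ and adding the bound on $T-c$ from Assumption 1 (b) gives (A.2). ∎

**Proof of Theorem 1.**

*Step 1: a regular event.* On $G_k$, the Taylor coefficients of $\widehat c_k$ at $w_k$ are within $h^{\iota/2}$ of those of $T_{w_k}c$. Suppose also that $X_{t_k}\in\mathcal X$. Then the smallest singular value of $\Gamma[\widehat c_k]$ is at least $1/(2K)$ on a Euclidean ball of fixed radius $\varepsilon_0$ around $w_k$. On that ball, each derivative of $\Gamma[\widehat c_k]^+$ and of $\widehat\theta_k$ is bounded by a constant.

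The event $G=\bigcap_k(G_k\cap\{hZ_k\le\varepsilon_0\})$ has probability tending to one uniformly. In Steps 2 and 3 we work on $G$. We treat simultaneously all grid points $e\ge t_3$ for which $X$ stays in $\mathcal X$ on $[t_0,e]$.

*Step 2: replacing sums by integrals.* Let $\phi$ be a deterministic function on $[t_k,t_{k+3}]$ with values in $[0,1]$ and Lipschitz constant $h^{-2}$. For a fixed polynomial $F$, expansion around $z_u$ gives
$$F(\widehat z_u)-\frac1\Delta\int_u^{u+\Delta}F(z_t)\,dt=h^{-1}\zeta_u+O_*(\Delta/h^2)$$
with $(\zeta_u)$ centered. The function $\phi$ varies by at most $\Delta/h^2$ on a block. Hence (A.1) yields
$$\max_{e'\le t_{k+3}}\Big|\Delta\sum_{t_k\le u<e'}\phi(u)F(\widehat z_u)-\int_{t_k}^{e'}\phi(t)F(z_t)\,dt\Big|=O_*(\Delta),$$
where $e'$ runs over grid points.

By Step 1, $\widehat\theta_k$ equals a polynomial in $z$ of degree below $\lceil s\rceil$ with bounded coefficients, plus a remainder bounded by $C(hZ_k)^{\lceil s\rceil}$. Apply the last display to each monomial. It follows that replacing a term $\Delta\sum_u(\phi\widehat\theta_k)(u,\widehat X_u)$ of (3.4) by $\int(\phi\widehat\theta_k)(t,X_t)dt$ costs $O_*(h^{s+1})$. This covers $\phi_-$, and also $\phi_+$, which for $k=n-1$ is the function $\min\{(t-t_k)/h^2,1\}$ cut off at $e$. There are $O(h^{-2})$ possible terms, so the total cost is $O_*(h^{s-1})$.

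*Step 3: the correction.* Evaluate all functions at $(t,X_t)$, with $t\in[t_k,t_{k+3}]$ and $t\le e$. Since $\Gamma[\widehat c_k]$ is injective and $\Gamma[f]$ is linear in $f$, (2.2) gives
$$\theta-\widehat\theta_k=\Gamma[\widehat c_k]^+\big(S_0\partial_t\widehat c_k+\Gamma[\widehat c_k]\theta\big)=\Gamma[\widehat c_k]^+\big(S_0\partial_tf_k+\Gamma[f_k]\theta\big)+O(\eta_m).$$
By (A.2), $f_k$ and $\nabla f_k$ are $O_*(h^{s-1})$, while $\partial_tf_k$ and $\nabla^2f_k$ are $O_*(h^{s-2})$, uniformly on the interval. Moreover $|\Gamma[\widehat c_k]^+S_0-W_k|\le ChZ_k$. Therefore
$$\theta-\widehat\theta_k=W_k\big(\partial_tf_k+\tfrac12a:\nabla^2f_k\big)+O_*(h^{s-1})+O(\eta_m).\tag{A.3}$$
In particular, the terms with $\phi_\pm$ have error $O_*(h^s)+O(\eta_mh^2)$ for each value of $n$. Their maximum over $n$ is $O_*(h^{s-1})+O(\eta_m)$.

Now take $k\le n-3$. The polynomial $\widehat c_k$ is $\mathcal F_{t_{k+1}}$-measurable, so Itô's formula applies to $\phi_k(t)f_k(t,X_t)$ on $[t_{k+1},t_{k+3}]$. Writing $\bar f_{k,l}=h^{-2}\int_{I_l}f_k(t,X_t)dt$, we obtain
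$$\int\phi_k\big(\partial_tf_k+\tfrac12a:\nabla^2f_k\big)dt=\bar f_{k,k+2}-\bar f_{k,k+1}-\int\phi_k\nabla f_k\,dX_t .\tag{A.4}$$
The drift part of the last integral is $O_*(h^{s+1})$. For $l=k+1,k+2$ we have $R_{k,l}-\bar f_{k,l}=\mathbb A_l\zeta^k_u$, where
$$\zeta_u^k=\widehat c_k(u,\widehat X_u)-\widehat Y_u-\frac1\Delta\int_u^{u+\Delta}\{\widehat c_k(t,X_t)-Y_t\}\,dt .$$
The array $(1_{G_k}\zeta^k_u)_{u\ge t_{k+1}}$ is centered, because $\widehat c_k$ has bounded coefficients at $w_k$ on $G_k$.

Let $G_k'=G_k\cap\{X_{t_k}\in\mathcal X,\ |\widehat X_{t_k}-X_{t_k}|\le\varepsilon_0\}\in\mathcal F_{t_{k+1}}$, and define on the whole probability space
$$M_k=1_{G_k'}W_k\Big\{\int\phi_k\nabla f_k\,a^{1/2}dB_t+\mathbb A_{k+2}\zeta^k_u-\mathbb A_{k+1}\zeta^k_u\Big\}.$$
Combining (A.3) and (A.4) gives
$$\int\phi_k(\widehat\theta_k-\theta)\,dt+W_k(R_{k,k+2}-R_{k,k+1})=M_k+O_*(h^{s+1})+O(\eta_mh^2).$$
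The variable $M_k$ is $\mathcal F_{t_{k+3}}$-measurable. By (A.1) and (A.2),
$$M_k=O_*(h^s),\qquad E[M_k\mid\mathcal F_{t_{k+1}}]=O_*(\Delta).$$
Doob's inequality, applied separately to even and odd $k$, shows that
$$\Big\|\max_j\Big|\sum_{k\le j}M_k\Big|\Big\|_{L_2}\le C(h^{s-1}+\Delta h^{-2})\le Ch^{s-1}.$$
Hence (3.4) differs from $\int_{t_0}^e\theta(t,X_t)dt$ by $O_p(r_m+\eta_m)$, simultaneously for all the end points $e$ under consideration.

*Step 4: the estimator $RV$.* The arrays $U_u=\widehat X^1_u-X^1_u$ and $U_u'=X^1_{u+\Delta}-\widehat X^1_u$ are centered, and $g_u=U'_u+U_{u+\Delta}$. Thus
$$g_u^2+2g_ug_{u+\Delta}=(U'_u)^2+U_{u+\Delta}^2+2U_{u+\Delta}U'_{u+\Delta}+\text{products from distinct blocks}.$$
The first three terms sum to $\sum_u(X^1_{u+\Delta}-X^1_u)^2$, up to end terms whose maximum is $O_*(\Delta^{1/2})$.

Each product from distinct blocks is $O_*(\Delta)$, with conditional mean $O_*(\Delta^{3/2})$ at the start of the later block. The same bounds hold for $(X^1_{u+\Delta}-X^1_u)^2-\int_u^{u+\Delta}a_{11}dt$. By Doob's inequality, the error of (3.2) on $(t_0,e]$ is $O_p(\Delta^{1/2})$, simultaneously in $e$.

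*Step 5: jumps.* Now allow $J\ne0$, with jump times $\tau_1<\tau_2<\cdots$. By Assumption 1 (a), (d) and (e), the following hold with probability tending to one uniformly:

- every jump exceeds $2m^{-1/8}$ in norm;
- the jump times are more than $h$ apart from each other and from $0$ and $1$;
- all block averages of the noise, and all oscillations of $X-J$ over three consecutive blocks, are below $m^{-1/5}$.

On this event, every block containing a jump is discarded. An interior block is retained if neither it nor a neighbor contains a jump. So all runs are free of jumps and have $n\ge3$, and the discarded time is $O_p(\Delta)$. Each run starts at one of the stopping times
$$\Delta,\qquad\Delta\lceil\tau_j/\Delta\rceil,\qquad\Delta\lceil\tau_j/\Delta\rceil+\Delta .$$

For such a time $\tau$, solve (2.1) without $J$ from $X_\tau$, using the same $b$, $B$ and noise. By pathwise uniqueness, the resulting data agree with the actual data until the next jump. Steps 1–4 apply to them under each measure $P(\cdot\mid\tau=t_0)$, with unchanged constants. The bounds are simultaneous in $e$, so on $\Omega_0$ they cover the actual run starting at $\tau$.

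Finally, the probability of more than $j_0$ jumps is at most $K/j_0$. A union bound over $2j_0+1$ starting times, followed by $j_0\to\infty$, completes the proof. ∎

### A.3 Proof of Theorem 2

We change the reference market only in its first coordinate and only on $[0,1]$. The pricing function is then $c(t,x)=E^Q_{t,x}\,c^0(1,X_1)$. All derivatives of $c^0$ are bounded on $[0,1]\times\mathbb R^d$, because $T_j>1$.

The physical drift is always zero, and physical jumps are symmetric. Equivalence of $P$ and $Q$ follows from Girsanov's theorem. In each market used for Theorem 2, $X$ is a martingale with $E|X_1|^2\le2d$, so $P(\Omega_0^c)\le2d/R^2\le1/50$.

Write
$$\mathcal D_i=\tfrac12(\partial_i^2-\partial_i),\qquad\mathcal D=\mathcal D_1,\qquad\mathcal T=\partial_t+\sum_{i\ge2}\mathcal D_i .$$
The function $c^0$ and all its derivatives are annihilated by $\mathcal T+\mathcal D$. Below, $\kappa\in(0,1)$ is a small fixed number, and the constants $C$ do not depend on it.

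**Lemma 3.** *On an interval of length $\ell\ge2m^{-1/2}$, let $X$ be a standard Brownian motion started at $x$. Let $X'$ have the same start and dynamics, except that its first coordinate has adapted volatility $\sigma_t$ with $|\sigma_t-1|\le\delta$. Let $F_0(t,x)$ be $C$-Lipschitz in $x$, and let $|F_1-F_0|\le\gamma$. Under Assumption 2 (b), the total variation distance between the laws of $(F_0(j/m,X_{j/m})+\epsilon_j)_j$ and $(F_1(j/m,X'_{j/m})+\epsilon_j)_j$ on the interval is at most*
$$C\ell^{1/2}(\delta m^{1/4}+\gamma m^{1/2}).$$
*If $\sigma_t=1$ during the last $m^{-1/2}$ units of time, the terminal states may be included in the observations.*

**Proof of Lemma 3.** Let $U$ start at zero and solve $dU_t=-\sqrt m\,U_tdt+(\sigma_t-1)dB^1_t$. Then $EU_t^2\le\delta^2m^{-1/2}$. For the last assertion, let $U$ instead move linearly to zero during the final $m^{-1/2}$ units of time.

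In either case, $X''=X'-(U,0,\dots,0)$ is a Brownian motion plus an adapted drift whose second moment is at most $\delta^2\sqrt m$. The relative entropy of such a law with respect to Wiener measure is at most half the expected integral of the squared drift (Lehec, 2013, Proposition 1). By Pinsker's inequality, the laws of $X''$ and $X$ are within $C\ell^{1/2}\delta m^{1/4}$.

Given the paths, the Gaussian observations with means $F_1(j/m,X'_{j/m})$ and $F_0(j/m,X''_{j/m})$ are within $C\{\sum_j(\gamma^2+U_{j/m}^2)\}^{1/2}$. Taking expectations proves the bound. In the second case, $X''$ and $X'$ also have the same terminal state. ∎

We now build the oscillating markets. Redefine
$$n=\lceil m^{1/(s+1)}\rceil,\qquad h=n^{-1/2},\qquad\delta=\kappa h^{s-2}\le h .$$
Fix a nonzero $\psi\in C_c^\infty(0,1/2)$. For $\omega\in\{0,1\}^n$, set
$$p(t)=\sum_{k=0}^{n-1}\omega_k\psi(t/h^2-k),\qquad\varphi(t,x)=\delta h^2p(t)\cos(x_1/h),\qquad v=\frac{1+\partial_t\varphi}{1-\mathcal D\varphi}.$$
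Let the first stock have local variance $a_{11}=v$ and no jumps. Then (2.2) holds with $\eta=0$. With the bounded function $\tilde p=h^2p'-p/2$, we have
$$v-1=\partial_t\varphi+v\mathcal D\varphi=\delta\tilde p(t)\cos(x_1/h)+O(\delta h).\tag{A.5}$$

**Lemma 4.** *Let $\tilde c=c^0-\varphi\,\mathcal Dc^0$. Uniformly in $\omega$, we have $\|c-\tilde c\|_\infty\le C\kappa m^{-1/2}$, and the market belongs to $\mathcal P(s,0)$.*

**Proof of Lemma 4.** Write $\langle f\rangle=E^Q_{t,x}\int_t^1f(u,X_u)du$. All bounds on such terms are uniform in $(t,x)$. Put $w=-\mathcal Dc^0$. The product rule and (A.5) give
$$\begin{aligned}(\mathcal T+v\mathcal D)\tilde c&=v\,\partial_1\varphi\,\partial_1w+(v-1)\varphi\,\mathcal Dw\\&=-\delta h\,p\sin(x_1/h)\,\partial_1w-\tfrac12\delta^2h\,p\tilde p\sin(2x_1/h)\,\partial_1w+O(\delta h^3).\end{aligned}\tag{A.6}$$
Since $\tilde c=c^0$ at $t=1$, Dynkin's formula gives $c-\tilde c=\langle(\mathcal T+v\mathcal D)\tilde c\rangle$.

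To bound the oscillating terms, let $g(t)$ be continuous and bounded by $C$, and let $F$ be a fixed smooth function that is bounded together with its derivatives. Let $\mathrm e(x)$ be $\sin(jx_1/h)$ or $\cos(jx_1/h)$, with $j\in\{1,2\}$. Define
$$\chi=h^2\bar g(t)\,\mathrm e(x),\qquad\bar g(t)=h^{-2}\int_t^1\exp\{-j^2(u-t)/(2h^2)\}\,g(u)\,du .$$
Then $|\bar g|\le C$ and $\partial_t\chi+\frac12\partial_1^2\chi=-g\,\mathrm e$. Dynkin's formula for $\chi F=O(h^2)$ gives
$$\langle g\,\mathrm e\,F\rangle=\big\langle\tfrac12(v-1)\,\partial_1^2\chi\,F+v\,\partial_1\chi\,(\partial_1F-F/2)\big\rangle+O(h^2).\tag{A.7}$$
As $\partial_1^2\chi=O(1)$, $\partial_1\chi=O(h)$ and $\delta\le h$, it follows that
$$\langle g\,\mathrm e\,F\rangle=O(h).\tag{A.8}$$

For $\mathrm e=\sin(x_1/h)$ this bound can be improved. By (A.5),
$$(v-1)\partial_1^2\chi=-\tfrac12\delta\,\tilde p\,\bar g\sin(2x_1/h)+O(h^2),\qquad v\,\partial_1\chi=h\,\bar g\cos(x_1/h)+O(h^2).$$
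Inserting these into (A.7) and applying (A.8) gives $\langle g\sin(x_1/h)F\rangle=O(h^2)$. Each term of (A.6) therefore contributes $O(\delta h^3)$. Since $\delta h^3=\kappa h^{s+1}\le\kappa m^{-1/2}$, the first claim follows.

For the second claim, let $f=c-c^0$. We have just shown that $|f|\le C\kappa h^s$, and $f$ solves $(\mathcal T+v\mathcal D)f=(v-1)w$. It vanishes near $t=1$, so we extend it by zero to later times.

In the variables $(t/h^2,x/h)$ the equation is uniformly parabolic. Its coefficients have uniformly bounded derivatives of every order, and the derivatives of its right side are $O(\kappa h^s)$. Interior Schauder estimates (Krylov, 1996, Chapter 8) bound each derivative of a solution by its supremum and finitely many derivatives of the right side. Thus
$$|\partial^\alpha f|\le C_\alpha\kappa h^{s-[\alpha]}\quad\text{for every }\alpha .$$
This gives $f\in\mathcal H^s(C)$: use Taylor's formula when $\rho\le h$, and bound each term separately when $\rho>h$. It also gives $\Gamma[c]-\Gamma[c^0]=O(h)$, which yields Assumption 1 (c). Finally, $|v-1|+h|\partial_1v|+h^2|\partial_tv|\le C\delta\le Ch$ yields Assumption 1 (a). ∎

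**Proof of Theorem 2.**

*Case 1: $\eta_m\le r_m$.* Let the $\omega_k$ be independent fair bits. By Lemma 4, replacing $c$ with $\tilde c$ in the observations changes the joint law of $(\omega,X,\text{data})$ by at most $C\kappa$ in total variation. We make this replacement.

The path and data in cell $(kh^2,(k+1)h^2]$ now depend on earlier cells only through $X_{kh^2}$, and they involve only the bit $\omega_k$. Let $\mathcal G$ be generated by the data and all the states $X_{kh^2}$. We have
$$IV=1+\sum_kA_k,\qquad A_k=\int_{kh^2}^{(k+1)h^2}(v-1)(t,X_t)\,dt,\qquad|A_k|\le C\delta h^2.$$
Given $\mathcal G$, the $A_k$ are independent. The conditional law of $A_k$ depends only on the data and the two end states of its own cell.

Fix the initial state of cell $k$, and let $E_0$ and $E_1$ denote expectation given $\omega_k=0$ and $\omega_k=1$. In the first case $A_k=0$. In the second, (A.5) and Itô's formula give
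$$A_k=-\int\partial_1\varphi\,dX^1_t+O(\delta h^3).$$
Hence $A_k/(\delta h^2)$ is within $o(1)$ in $L_2$ of $\int_0^1\psi(u)\sin(y+\widetilde B_u)d\widetilde B_u$, uniformly in $y=X^1_{kh^2}/h$. Here $\widetilde B$ is the rescaled first coordinate of $B$. This integral has second moment at least $\frac12\int\psi(u)^2(1-e^{-2u})du$. Therefore $E_1A_k^2\ge c_0\delta^2h^4$, where $c_0>0$ depends only on $\psi$.

By Lemma 3, the laws of the cell's data and terminal state under the two values of $\omega_k$ are within
$$Ch(\delta m^{1/4}+\delta h^2m^{1/2})=C\kappa(h^{s-1}m^{1/4}+h^{s+1}m^{1/2})\le C\kappa ,$$
where we used $s\ge3$. Put $\bar A_k=E[A_k\mid\mathcal G]$ and $V_k=\operatorname{Var}(A_k\mid\mathcal G)$. Given the earlier cells, the mean of $V_k$ is
$$\begin{aligned}\tfrac12E_0\bar A_k^2+\tfrac12E_1(\bar A_k-A_k)^2&\ge\tfrac12E_1\{\bar A_k^2+(\bar A_k-A_k)^2\}-C\kappa\delta^2h^4\\&\ge(c_0/4-C\kappa)\,\delta^2h^4 .\end{aligned}$$
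Choose $\kappa$ so small that this is at least $c_0\delta^2h^4/8$. Since $0\le V_k\le C\delta^2h^4$, Chebyshev's inequality for martingales gives $\sum_kV_k\ge c_0\delta^2h^2/16$ with probability tending to one.

On that event, apply the Berry–Esseen theorem for independent bounded summands. The conditional distribution function of $IV$ is within $Ch$ of a normal one with standard deviation at least $\sqrt{c_0}\,\delta h/4$. Every $\mathcal G$-measurable $\widehat T$ therefore satisfies
$$P(|\widehat T-IV|\le\kappa\delta h)\le C\kappa+o(1).$$
Undoing the replacement of $c$ adds at most $C\kappa$. Since $\kappa\delta h=\kappa^2h^{s-1}\asymp r_m$ and $P(\Omega_0^c)\le1/50$, a small $\kappa$ proves the bound in this case.

*Case 2: $\eta_m>r_m$.* Now put $\delta=\kappa\min(\eta_m,m^{-1/4})$. For a finite signed measure $\nu$ on $[-1,1]$, define
$$\mathcal I_\nu f=\int\{f(x_1+y,x_2,\dots,x_d)-f(x)-(e^y-1)\partial_1f(x)\}\,\nu(dy).$$
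Taylor's formula gives
$$\mathcal I_\nu f=\sum_{j=2}^5\frac{(\partial_1^j-\partial_1)f}{j!}\int y^j\nu(dy)+O\Big(\|f\|_{C^6}\int y^6|\nu|(dy)\Big).\tag{A.9}$$

Consider two markets whose first coordinates have, on $[0,1]$, the risk-neutral generators
$$(1+\delta)\mathcal D+\mathcal I_{\nu_A}\qquad\text{and}\qquad\mathcal D+\mathcal I_{\nu_B},$$
where $\nu_A$ and $\nu_B$ are nonnegative with bounded mass. The stock is a martingale in both. Their pricing functions $c_A$ and $c_B$ are convolutions of $c^0(1,\cdot)$ with probability laws. All space derivatives are thus uniformly bounded, and the pricing equations give the same for time derivatives. By Dynkin's formula,
$$\|c_A-c_B\|_\infty\le\|(\mathcal I_{\nu_B-\nu_A}-\delta\mathcal D)c_B\|_\infty.\tag{A.10}$$

Take $\nu_A=0$, and let $\nu_B$ put mass $1/2$ at each of $\pm\sqrt\delta$. Let the physical Lévy measures be $0$ and $\nu_B/m$. Assumption 1 (d) holds because $\delta\ge\kappa m^{-1/2}$. Market $A$ has no pricing residual. By (A.9), market $B$ has residual at most $C\delta\le\eta_m$ for small $\kappa$, with $\theta$ as in the reference market. Both pricing functions converge to $c^0$ together with their first two space derivatives. So both markets lie in $\mathcal P(s,\eta_m)$.

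By (A.9) and (A.10), $\|c_A-c_B\|_\infty\le C\delta^2\le C\kappa m^{-1/2}$. A physical jump occurs with probability at most $1/m$. Lemma 3 now shows that the two laws of the data are within $C\kappa+1/m$. The two values of $IV$ differ by $\delta$. Hence, in one of the markets,
$$P(|\widehat T-IV|\ge\delta/2,\ \Omega_0)\ge\tfrac12(1-C\kappa-1/m)-\tfrac1{50}\ge\tfrac13$$
for small $\kappa$. In this case $\min(\eta_m,m^{-1/4})\ge r_m$, so the proof is complete. ∎

### A.4 Proof of Theorem 3

Use the two generators of Case 2 with $\delta=\kappa m^{-1/4}$, and let both physical Lévy measures be $\nu_0$. Choose a bounded even function $g$, supported on $[-1,1]$, with $\int y^2g(y)\,dy=1$ and $\int y^4g(y)\,dy=0$. With $\varepsilon=m^{-1/16}$, set
$$\nu_B=\nu_0,\qquad\nu_A(dy)=\nu_0(dy)-\delta\varepsilon^{-3}g(y/\varepsilon)\,dy .$$
Since $\delta\varepsilon^{-3}=\kappa m^{-1/16}$, the measure $\nu_A$ is equivalent to $\nu_0$ for large $m$, and (a) and (b) hold.

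The second moment of $\nu_B-\nu_A$ is $\delta$, and its third, fourth and fifth moments vanish. Its sixth absolute moment is at most $C\delta\varepsilon^4=C\kappa m^{-1/2}$. By (A.9) and (A.10),
$$\|c_A-c_B\|_\infty\le C\kappa m^{-1/2}.$$
Condition on the physical jump process, which has the same law in both markets, and apply Lemma 3. The laws of the data are within $C\kappa$, while the values of $IV$ differ by $\kappa m^{-1/4}$. Taking $\kappa$ small proves (c) with $\kappa_0=\kappa/2$. ∎

## References

Aït-Sahalia, Y. and Lo, A. W. (1998). Nonparametric estimation of state-price densities implicit in financial asset prices. *Journal of Finance*, 53:499–547.

Andersen, T. G., Fusari, N., and Todorov, V. (2015). Parametric inference and dynamic state recovery from option panels. *Econometrica*, 83:1081–1145.

Barndorff-Nielsen, O. E., Hansen, P. R., Lunde, A., and Shephard, N. (2008). Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. *Econometrica*, 76:1481–1536.

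Bates, D. S. (1996). Jumps and stochastic volatility: Exchange rate processes implicit in Deutsche Mark options. *Review of Financial Studies*, 9:69–107.

Bensoussan, A., Lions, J.-L., and Papanicolaou, G. (1978). *Asymptotic Analysis for Periodic Structures*. North-Holland.

Bibinger, M., Hautsch, N., Malec, P., and Reiß, M. (2014). Estimating the quadratic covariation matrix from noisy observations: Local method of moments and efficiency. *Annals of Statistics*, 42:1312–1346.

Bibinger, M., Jirak, M., and Reiß, M. (2016). Volatility estimation under one-sided errors with applications to limit order books. *Annals of Applied Probability*, 26:2754–2790.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā A*, 50:381–393.

Black, F. and Scholes, M. (1973). The pricing of options and corporate liabilities. *Journal of Political Economy*, 81:637–654.

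Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7:345–356.

Carr, P. and Wu, L. (2020). Option profit and loss attribution and pricing: A new framework. *Journal of Finance*, 75:2271–2316.

Chong, C. H. and Todorov, V. (2024). Volatility of volatility and leverage effect from options. *Journal of Econometrics*, 240. arXiv:2305.04137.

El Karoui, N., Jeanblanc-Picqué, M., and Shreve, S. E. (1998). Robustness of the Black and Scholes formula. *Mathematical Finance*, 8:93–126.

Fan, J. and Wang, Y. (2007). Multi-scale jump and volatility analysis for high-frequency financial data. *Journal of the American Statistical Association*, 102:1349–1362.

Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM: Probability and Statistics*, 5:225–242.

Heston, S. L. (1993). A closed-form solution for options with stochastic volatility with applications to bond and currency options. *Review of Financial Studies*, 6:327–343.

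Jacod, J., Li, Y., Mykland, P. A., Podolskij, M., and Vetter, M. (2009). Microstructure noise in the continuous case: The pre-averaging approach. *Stochastic Processes and their Applications*, 119:2249–2276.

Krylov, N. V. (1996). *Lectures on Elliptic and Parabolic Equations in Hölder Spaces*. American Mathematical Society.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49:885–899.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, second edition. Springer.

Reiß, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. *Annals of Statistics*, 39:772–802.

Song, X., Kim, D., Yuan, H., Cui, X., Lu, Z., Zhou, Y., and Wang, Y. (2021). Volatility analysis with realized GARCH-Itô models. *Journal of Econometrics*, 222:393–410. arXiv:1907.01175.

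Todorov, V. (2019). Nonparametric spot volatility from options. *Annals of Applied Probability*, 29:3590–3636.

Todorov, V. and Zhang, Y. (2022). Information gains from using short-dated options for measuring and forecasting volatility. *Journal of Applied Econometrics*, 37:368–391.

Zhang, L. (2006). Efficient estimation of stochastic volatility using noisy observations: A multi-scale approach. *Bernoulli*, 12:1019–1043.

Zhou, B. (1996). High-frequency data and volatility in foreign-exchange rates. *Journal of Business & Economic Statistics*, 14:45–52.
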